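# A Short Proof of the Chen–Yang–Yu Existence Theorem for Generalized Quasi-vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang and Yu proved that a generalized quasi-vector equilibrium problem on compact convex subsets of locally convex spaces is solvable under continuity and cone-quasiconvexity assumptions. Their proof uses a nonlinear scalarization function and the maximum theorem. We give a short proof of the full theorem that uses neither. The Kakutani–Fan–Glicksberg theorem, applied to a map written directly in terms of the ordering cones, gives approximate solutions, and compactness gives an exact one. Upper semi-continuity of the cone map, and of the complement of its interior, can be weakened to closedness of their graphs.

**Mathematics Subject Classifications.** 90C47, 90C33, 47H10

**Key words:** approximate solution, existence, fixed point, generalized quasi-vector equilibrium, variable domination structure

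## 1. Introduction and Preliminaries

In a vector quasi-equilibrium problem one seeks a feasible point that no feasible alternative strictly improves. Both the feasible set and the cone that defines improvement may depend on the point. For scalar problems, a common existence argument applies Kakutani's theorem to the solution map of the problem with frozen constraints (see [4, 5]). For vector problems the values of that map need not be convex.

Chen, Yang and Yu [3, Theorem 3.2] overcame this by extending the Gerstewitz function [9] to variable cones. They establish its dual representation, level sets, subadditivity, joint continuity and preservation of quasiconvexity, and then apply the maximum theorem and a fixed point theorem. Scalarization was later carried over to set-valued problems in [13]. A related line of work treats abstract economies with non-ordered preferences. It relies on an auxiliary utility function and the maximum theorem in finite dimensions [14], and on selections, majorized correspondences or approximation of the constraints in infinite dimensions [15, 16].

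Our proof of the theorem of [3] requires nothing to be minimized. For a margin $t>0$, we send a point to its feasible improvements by that margin if a strict one exists, and to its whole feasible set otherwise. This map has a closed graph, and its values are convex by the very definition of cone-quasiconvexity. No point improves on itself by a positive margin, so every fixed point is an approximate solution.

Two earlier ideas are used. Switching to the whole set when no improvement exists is a device of Gale and Mas-Colell [8], who use a continuous selection on the remaining points; see also [2, 16]. Shifting a cone by a small vector is the usual definition of approximate efficiency [11]. Our contribution is to combine them, so that the shift does the work of the selection or the scalarization. The only non-elementary result needed is the fixed point theorem already used in [3].

All vector spaces are real. A cone in $X$ is *proper* if it differs from $X$. Let $A$ be a topological space, $B$ a subset of a Hausdorff topological vector space, and $F:A\to 2^B$ a set-valued map.

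DEFINITION 1.1. The map $F$ is

(i) *upper semi-continuous* if $\{a: F(a)\subset U\}$ is open for every open $U\subset B$;

(ii) *lower semi-continuous* if $\{a: F(a)\cap U\neq\varnothing\}$ is open for every open $U\subset B$;

(iii) *continuous* if both (i) and (ii) hold;

(iv) *closed* if $\operatorname{Graph}F=\{(a,b): b\in F(a)\}$ is closed in $A\times B$.

DEFINITION 1.2 [12]. Let $Y$ be a convex set and $K\subset X$ a closed convex cone. A map $h:Y\to X$ is *$K$-quasiconvex* if $\{v\in Y: h(v)\in a-K\}$ is convex for every $a\in X$.

LEMMA 1.1. *An upper semi-continuous map $F$ with closed values is closed.*

*Proof.* If $b\in B\setminus F(a)$, choose an open neighborhood $U$ of $0$ such that $b+U$ and $F(a)+U$ are disjoint. For $a'$ near $a$ we have $F(a')\subset F(a)+U$. So a neighborhood of $(a,b)$ misses the graph. ∎

Section 2 constructs the improvement map. Section 3 deduces the existence theorem and comments on the hypothesis on the cones.

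## 2. An Improvement Map

Let $E$, $Z$ and $X$ be Hausdorff topological vector spaces, and let $Y\subset E$ and $D\subset Z$ be nonempty convex sets. For each $x\in X$, let $C(x)\subset X$ be a proper, closed and convex cone, and put $W(x)=X\setminus\operatorname{int}C(x)$. Let
$$f:Y\times D\times Y\to X,\qquad g:E\to X,\qquad e:X\to X$$
be continuous, with $e(x)\in\operatorname{int}C(x)$ for all $x$. Let $Q:Y\to 2^Y$ be a set-valued map.

DEFINITION 2.1. For $t\in[0,1]$, $y,v\in Y$ and $z\in D$, set
$$d_t(y,z,v)=f(y,z,y)-f(y,z,v)-t\,e(g(y)).$$
Define
$$S=\{(t,y,z)\in[0,1]\times Y\times D:\ d_t(y,z,v)\notin \operatorname{int}C(g(y))\ \text{ for all } v\in Q(y)\}$$
and the *improvement map*
$$\Phi_t(y,z)=\{v\in Q(y):\ (t,y,z)\in S\ \text{ or }\ d_t(y,z,v)\in C(g(y))\}.$$

Note that $d_t(y,z,v)$ is jointly continuous in $(t,y,z,v)$.

PROPOSITION 2.1. *If $W$ is closed and $Q$ is lower semi-continuous, then $S$ is closed in $[0,1]\times Y\times D$.*

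*Proof.* Since $W$ is closed, the set
$$G=\{(t,y,z,v): d_t(y,z,v)\in\operatorname{int}C(g(y))\}$$
is open. If $(t,y,z)\notin S$, then $(t,y,z,v)\in G$ for some $v\in Q(y)$. Choose open neighborhoods $N$ of $(t,y,z)$ and $U$ of $v$ with $N\times U\subset G$. By lower semi-continuity, we may shrink $N$ so that $Q(y')$ meets $U$ for every $(t',y',z')\in N$. Then $N$ misses $S$. ∎

PROPOSITION 2.2. *Suppose that $C$, $W$ and $Q$ are closed, that $Q$ is lower semi-continuous with nonempty convex values, and that each $f(y,z,\cdot)$ is $C(g(y))$-quasiconvex. Then, for $0<t\leqslant1$,*

(i) *$\Phi_t$ is closed;*

(ii) *$\Phi_t$ has nonempty convex values;*

(iii) *$y\in\Phi_t(y,z)$ implies $(t,y,z)\in S$.*

*Proof.* (i) Each of the three conditions
$$v\in Q(y),\qquad (t,y,z)\in S,\qquad d_t(y,z,v)\in C(g(y))$$
defines a closed set of triples $(y,z,v)$; for the second, use Proposition 2.1. The graph of $\Phi_t$ is the intersection of the first set with the union of the other two.

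(ii) If $(t,y,z)\in S$, then $\Phi_t(y,z)=Q(y)$. Otherwise $\Phi_t(y,z)$ is nonempty by the definition of $S$. It is also convex, because
$$\Phi_t(y,z)=Q(y)\cap\{v\in Y: f(y,z,v)\in a-C(g(y))\},\qquad a=f(y,z,y)-t\,e(g(y)).$$

(iii) If $y\in\Phi_t(y,z)$ and $(t,y,z)\notin S$, then $-t\,e(g(y))=d_t(y,z,y)\in C(g(y))$. Adding $t\,e(g(y))\in\operatorname{int}C(g(y))$ gives $0\in\operatorname{int}C(g(y))$. Hence $C(g(y))=X$, contrary to properness. ∎

## 3. Generalized Quasi-equilibrium Problem

We use the fixed point theorem in its closed graph form.

THEOREM 3.1 (Kakutani–Fan–Glicksberg) [7, 10], [1, Corollary 17.55]. *Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space. Every closed map $T:K\to2^K$ with nonempty convex values has a fixed point.*

Given a further map $V:Y\to2^D$, the problem (GQEP) of [3] asks for $\bar y\in Q(\bar y)$ and $\bar z\in V(\bar y)$ such that
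$$f(\bar y,\bar z,\bar y)-f(\bar y,\bar z,v)\notin\operatorname{int}C(g(\bar y)),\qquad\forall v\in Q(\bar y).$$

THEOREM 3.2. *Let $E$ and $Z$ be locally convex Hausdorff spaces, $X$ a Hausdorff topological vector space, and $Y\subset E$, $D\subset Z$ nonempty compact convex sets. Let $C:X\to2^X$ have proper, closed and convex cones as values, and let $\operatorname{int}C(\cdot)$ admit a continuous selection $e$. Put $W(x)=X\setminus\operatorname{int}C(x)$. Assume that*

(i) *$C$ and $W$ are both upper semi-continuous or, more generally, both closed;*

(ii) *$f:Y\times D\times Y\to X$ and $g:E\to X$ are continuous;*

(iii) *$f(y,z,\cdot)$ is $C(g(y))$-quasiconvex for all $(y,z)\in Y\times D$;*

(iv) *$V:Y\to2^D$ is upper semi-continuous;*

(v) *$V$ and $Q:Y\to2^Y$ have nonempty closed convex values;*

(vi) *$Q$ is continuous.*

*Then (GQEP) has a solution.*

*Proof.* By Lemma 1.1, the maps $C$, $W$, $Q$ and $V$ are closed. So, by Proposition 2.1, the set
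$$\Sigma=\{(t,y,z)\in S:\ y\in Q(y),\ z\in V(y)\}$$
is closed in $[0,1]\times Y\times D$, and hence compact.

Let $0<t\leqslant1$. By Proposition 2.2(i) and (ii), Theorem 3.1 applies to the map
$$(y,z)\mapsto\Phi_t(y,z)\times V(y)$$
on $Y\times D$. If $(y,z)$ is a fixed point, then $(t,y,z)\in\Sigma$ by Proposition 2.2(iii).

The projection of $\Sigma$ to $[0,1]$ is therefore a compact set containing $(0,1]$, so it contains $0$. But $(0,\bar y,\bar z)\in\Sigma$ says exactly that $(\bar y,\bar z)$ solves (GQEP). ∎

REMARK 3.1. Theorem 3.2 of [3] is the case in which $C$ and $W$ are upper semi-continuous and $X$ is locally convex. Local convexity of $X$ is not needed here because no linear functional appears. The argument of [3] also uses the upper semi-continuity of $C$ and $W$ only through closedness.

The proof is now complete, and nothing below is used in it. We add an observation that explains why (i) is better stated with closed graphs. Upper semi-continuity is known to be very restrictive for cone-valued maps (see [6]), and here it takes the following form.

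PROPOSITION 3.1. *Let $X$ be a Hausdorff topological vector space, and let $C:X\to2^X$ have as values proper, closed and convex cones with nonempty interior. If $C$ and $W$ are both upper semi-continuous, then $C$ is constant.*

*Proof.* Fix $x_0\in X$, and put $C_0=C(x_0)$. Choose $k\in\operatorname{int}C_0$. Since $k+C_0\subset\operatorname{int}C_0$, the open sets $-k+\operatorname{int}C_0$ and $X\setminus(k+C_0)$ contain $C(x_0)$ and $W(x_0)$, respectively. Hence, for $x$ near $x_0$,
$$k+C(x)\subset C_0,\qquad k+C_0\subset C(x).$$
Multiplying by $s>0$ gives $sk+C(x)\subset C_0$ and $sk+C_0\subset C(x)$. Letting $s\to0$ gives $C(x)=C_0$. Thus $C$ is locally constant on the connected space $X$. ∎

The closed graph condition, on the other hand, allows the cone to move.

EXAMPLE 3.1. Let $X=\mathbb R^2$, and let $\rho_\theta$ be the rotation through the angle $\theta$. For $x=(x_1,x_2)$, put
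$$C(x)=\rho_{x_1}(\mathbb R^2_+),\qquad e(x)=\rho_{x_1}(1,1).$$
The graphs of $C$ and $W$ are the preimages of the closed sets $\mathbb R^2_+$ and $\mathbb R^2\setminus\operatorname{int}\mathbb R^2_+$ under the continuous map $(x,u)\mapsto\rho_{-x_1}u$. So this nonconstant $C$ satisfies the assumptions on the cones in Theorem 3.2.

## 4. Conclusions

The existence theorem of Chen, Yang and Yu follows at full strength from two elementary propositions and the Kakutani–Fan–Glicksberg theorem. The proof uses no scalarization function, duality, maximum theorem or partition of unity. It applies without change to moving cones when $C$ and $W$ are closed and the other hypotheses of Theorem 3.2 hold.

## References

1. Aliprantis, C.D. and Border, K.C. (2006), *Infinite Dimensional Analysis*, 3rd ed., Springer, Berlin.
2. Borglin, A. and Keiding, H. (1976), Existence of equilibrium actions and of equilibrium: a note on the "new" existence theorems, *Journal of Mathematical Economics*, 3, 313–316.
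3. Chen, G.Y., Yang, X.Q. and Yu, H. (2005), A nonlinear scalarization function and generalized quasi-vector equilibrium problems, *Journal of Global Optimization*, 32, 451–466.
4. Cotrina, J. and Svensson, A. (2020), Finite intersection property for bifunctions and existence for quasi-equilibrium problems, arXiv:2002.04769.
5. Cotrina, J. and Zúñiga, J. (2017), A note on quasi-equilibrium problems, arXiv:1709.06215.
6. Eichfelder, G. (2014), *Variable Ordering Structures in Vector Optimization*, Springer, Berlin.
7. Fan, K. (1952), Fixed-point and minimax theorems in locally convex topological linear spaces, *Proceedings of the National Academy of Sciences of the USA*, 38, 121–126.
8. Gale, D. and Mas-Colell, A. (1975), An equilibrium existence theorem for a general model without ordered preferences, *Journal of Mathematical Economics*, 2, 9–15.
9. Gerth, C. and Weidner, P. (1990), Nonconvex separation theorems and some applications in vector optimization, *Journal of Optimization Theory and Applications*, 67, 297–320.
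10. Glicksberg, I.L. (1952), A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proceedings of the American Mathematical Society*, 3, 170–174.
11. Loridan, P. (1984), ε-solutions in vector minimization problems, *Journal of Optimization Theory and Applications*, 43, 265–276.
12. Luc, D.T. (1989), *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems, 319, Springer, Berlin.
13. Qu, D.-N. and Cheng, C.-Z. (2013), Existence of solutions for generalized vector quasi-equilibrium problems by scalarization method with applications, *Abstract and Applied Analysis*, 2013, Article ID 916089.
14. Shafer, W. and Sonnenschein, H. (1975), Equilibrium in abstract economies without ordered preferences, *Journal of Mathematical Economics*, 2, 345–348.
15. Tan, K.-K. and Yuan, X.-Z. (1994), Approximation method and equilibria of abstract economies, *Proceedings of the American Mathematical Society*, 122, 503–510.
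16. Yannelis, N.C. and Prabhakar, N.D. (1983), Existence of maximal elements and equilibria in linear topological spaces, *Journal of Mathematical Economics*, 12, 233–245.
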